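# Iterated Cone Enlargements: Euclidean and Additive Composition Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a small enlargement of a small enlargement of a closed pointed cone is always an enlargement of the original cone. We consider the two generally nonconvex enlargements studied by Durea, in real normed spaces of dimension at least two. For the first, this property characterizes inner product spaces. For the second, it holds exactly when either the norm comes from an inner product or small parameters simply add, as they do in $L^1[0,1]$. Among Banach spaces with the Radon–Nikodým property, the additive case consists precisely of the polygonal planes in which every side of the unit ball is parallel to a line through two opposite vertices. As a consequence, if the inner distance between nearby unit vectors depends only on their norm distance, then either the space is an inner product space or the two distances agree for nearby points.

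**Keywords.** Cone enlargements; Inner metric; Inner product spaces; Radon–Nikodým property.

**2020 Mathematics Subject Classification.** 46B20, 46C15, 52A21, 90C29.

## 1. Introduction

Enlarging the ordering cone is a standard way to pass from efficient to properly efficient solutions in vector optimization. Durea [1], continuing [2], compared four such constructions. Two of them require a base of the cone. The other two, which come from [3] and [4], make sense for every closed cone $C\ne\{0\}$ and every $\varepsilon>0$:
$$C^{(1)\varepsilon}=\operatorname{cone}\{x\in S_X\mid d(x,C)\le\varepsilon\},\qquad C^{(2)\varepsilon}=\operatorname{cone}\{x\in S_X\mid d(x,C\cap S_X)\le\varepsilon\}.$$
Related conic neighborhoods appear in recent density, separation and approximation results [5, 6]. Reference [6] also discusses Seeger's dilations of cones in Euclidean spaces.

Since these two constructions need no convexity, they can be applied to their own output. This happens whenever an already enlarged cone is perturbed again. We ask whether the two steps amount to a single one, that is, whether
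$$\big(C^{(*)\varepsilon}\big)^{(*)\delta}=C^{(*)\theta}\quad\text{for some }\theta>0. \tag{1.1}$$
We require this for all closed pointed cones, but only for small $\varepsilon,\delta$, and we allow $\theta$ to depend on $C$. To our knowledge, the question has not been considered before.

For $*=1$, the answer is positive only in inner product spaces. For $*=2$, exactly two laws occur for small parameters:
$$\theta=\varepsilon\sqrt{1-\delta^2/4}+\delta\sqrt{1-\varepsilon^2/4}\qquad\text{and}\qquad\theta=\varepsilon+\delta .$$
The first characterizes inner product spaces. We determine all Banach spaces with the Radon–Nikodým property that obey the second. We do not classify the remaining spaces with this law, but every Banach space embeds isometrically into one of them.

The case $*=2$ concerns Schäffer's inner metric of the unit sphere, which always lies between the norm distance and its double [7, 8]. Spheres on which antipodal points are joined by curves of length $2$, or almost $2$, were studied in [8, 9, 10]. The closest rigidity result known to us is Senechalle's theorem [11], which we shall use:

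*If $\|x-y\|$ is a function of $\|x+y\|$ for all unit vectors $x,y$, then the norm comes from an inner product.*

Our hypothesis relates chords to arcs and involves only nearby points. Unlike Senechalle's, it has non-Euclidean solutions. Planar results of a similar flavor concern equal tangent segments [12] and Poritsky-type parametrizations [13].

In Section 2, we turn (1.1) into a relation between two distances on the sphere. Sections 3 and 4 treat the first and the second enlargement, respectively. Section 5 studies the additive law and the laws valid for all parameters.

Throughout, $X$ is a real normed space with $\dim X\ge2$. Its open unit ball, closed unit ball and unit sphere are $B_X$, $D_X$ and $S_X$, and $D(x,r)$ is a closed ball. Cones are different from $\{0\}$ and need not be convex. A cone is pointed if $C\cap(-C)=\{0\}$. We write $S_C=C\cap S_X$ and $S_C^{(*)\varepsilon}=C^{(*)\varepsilon}\cap S_X$. The inner distance between two points of a sphere is the infimum of the lengths of the curves on the sphere that join them.

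## 2. Iterated Enlargements and General Properties

**Definition 2.1.** Let $*\in\{1,2\}$.

(i) $X$ has property $(P_*)$ if there is $\eta>0$ such that (1.1) holds for all $\varepsilon,\delta\in(0,\eta)$ and all closed pointed cones $C$, with $\theta=\theta(C,\varepsilon,\delta)$.

(ii) $X$ has property $(R_*)$ if there is $\eta>0$ such that (1.1) holds for all $\varepsilon,\delta\in(0,\eta)$ and all rays $C$, with $\theta=\theta(\varepsilon,\delta)$ independent of the ray.

(iii) $X$ is *additive* if there is $\eta>0$ such that $(C^{(2)\varepsilon})^{(2)\delta}=C^{(2)(\varepsilon+\delta)}$ for all $\varepsilon,\delta\in(0,\eta)$ and all closed cones $C$.

**Remark 2.1.** The third and fourth enlargements in [1] are generated by metric neighborhoods of a base, taken in $X$ and in a fixed hyperplane, respectively. If that neighborhood serves as the base in the second step, the parameters add in every space. So only $*\in\{1,2\}$ is of interest.

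For $x,y\in S_X$, put
$$\sigma_1(x,y)=d(y,\mathbb R_+x),\qquad \sigma_2(x,y)=\|x-y\|.$$
Then $S_C^{(*)\varepsilon}=\{y\in S_X\mid \inf_{x\in S_C}\sigma_*(x,y)\le\varepsilon\}$. The function $\sigma_*(x,\cdot)$ is $1$-Lipschitz and takes every value in $[0,1]$. If $\|y-\lambda x\|=s$ with $\lambda\ge0$, then $|1-\lambda|\le s$. Hence, with $\kappa_1=2$ and $\kappa_2=1$,
$$\sigma_*(x,y)\le\|x-y\|\le\kappa_*\sigma_*(x,y), \tag{2.1}$$
$$\sigma_1(y,x)\le\frac{\sigma_1(x,y)}{1-\sigma_1(x,y)}\quad\text{if }\sigma_1(x,y)<1. \tag{2.2}$$

**Example 2.1.** In an inner product space, for $\varepsilon<1$, the sets $S_C^{(1)\varepsilon}$ and $S_C^{(2)\varepsilon}$ are the closed angular neighborhoods of $S_C$ of radii $\arcsin\varepsilon$ and $2\arcsin(\varepsilon/2)$. The angle is a length metric, so the radii of successive neighborhoods add. Thus $(P_1)$ and $(P_2)$ hold with $\eta=1/2$ and, respectively,
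$$\theta=\varepsilon\sqrt{1-\delta^2}+\delta\sqrt{1-\varepsilon^2},\qquad \theta=\varepsilon\sqrt{1-\delta^2/4}+\delta\sqrt{1-\varepsilon^2/4}.$$
In particular, an inner product space is not additive.

We omit the index $*$ when no confusion can arise.

**Lemma 2.1.** *Property $(P_*)$ implies $(R_*)$.*

*Proof.* Assume $\eta\le1/20$ and fix $\varepsilon,\delta\in(0,\eta)$. Let $T(x)$ be the trace on $S_X$ of the double enlargement of $\mathbb R_+x$, and let $N(x,t)=\{y\in S_X\mid\sigma(x,y)\le t\}$. By (2.1), $T(x)\subset D(x,1/5)$. Therefore $T(x)=N(x,\theta(x))$ for a unique number $\theta(x)$.

Suppose that $3/4\le\|x-x'\|<2$. Applying $(P_*)$ to $\mathbb R_+x\cup\mathbb R_+x'$, we find $\theta$ with
$$T(x)\cup T(x')=N(x,\theta)\cup N(x',\theta).$$
A unit vector at distance $1/4$ from $x$ does not belong to the left-hand side, so $\theta<1/4$. Consequently, $N(x,\theta)\subset D(x,1/2)$ misses $T(x')$, and likewise $N(x',\theta)$ misses $T(x)$. It follows that $\theta(x)=\theta=\theta(x')$.

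If $\|x_1-x_2\|\le1/4$, choose $x'\in S_X$ with $\|x'-x_1\|=1$ to get $\theta(x_1)=\theta(x')=\theta(x_2)$. Since $S_X$ is connected, $\theta(\cdot)$ is constant. □

A *chain* is a finite sequence $x_0,\dots,x_n$ in $S_X$. Its length is $\sum_i\sigma(x_{i-1},x_i)$, and it is an *$h$-chain* if every term of this sum is less than $h$. Let $\rho_h(x,y)$ be the infimum of the lengths of the $h$-chains from $x$ to $y$. Let $\psi_h(a)$ be the infimum of the lengths of all $h$-chains with $\sigma(x_0,x_n)\ge a$. Both increase as $h\downarrow0$, and we denote their limits by $\rho(x,y)$ and $\psi(a)$.

The function $\rho$ satisfies the triangle inequality. Projecting the segment $[x,y]$ radially onto $S_X$ gives $\rho(x,y)\le4\|x-y\|$ when $\|x-y\|\le1$. Thus $\rho$ is finite and continuous.

**Proposition 2.1.** *Suppose that $(R_*)$ holds, and put $a_0=\min\{\eta,1\}/20$. Then $\psi$ is continuous on $[0,a_0]$, $\psi(0)=0$, and*
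$$\rho(x,y)=\psi(\sigma(x,y))\quad\text{if }\sigma(x,y)\le a_0, \tag{2.3}$$
$$\psi(b)-\psi(a)\ge(b-a)/\kappa\quad\text{if }0\le a<b\le a_0. \tag{2.4}$$
*If $*=2$ and $\eta=\infty$, the same conclusions hold with $a_0=2$.*

*Proof.* We first show that chains can be transferred. Let $x_0,\dots,x_n$ have length less than $\eta/2$, let $\sigma(x,y)\le\sigma(x_0,x_n)$, and let $\xi>0$. We claim that there is a chain $x=x_0',\dots,x_n'=y$ with
$$\sigma(x'_{i-1},x'_i)<\sigma(x_{i-1},x_i)+\xi\quad\text{for all }i.$$

This is clear for $n=1$. For $n>1$, put $\varepsilon=\sigma(x_0,x_{n-1})$ and $\delta=\sigma(x_{n-1},x_n)$. Both are less than $\eta$, by (2.1). By induction, it suffices to find $z\in S_X$ with $\sigma(x,z)\le\varepsilon$ and $\sigma(z,y)<\delta+\xi$. Take $z=x$ if $\varepsilon=0$, and $z=y$ if $\delta=0$. Otherwise, $x_n$ belongs to the double enlargement of $\mathbb R_+x_0$, so
$$\sigma(x,y)\le\sigma(x_0,x_n)\le\theta(\varepsilon,\delta).$$
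Hence $y$ belongs to the double enlargement of $\mathbb R_+x$, and $z$ exists.

Now let $a=\sigma(x,y)\le a_0$. Then $\psi_h(a)\le\rho_h(x,y)\le\rho(x,y)<\eta/2$. The claim, with $\xi$ small, gives $\rho_h(x,y)\le\psi_h(a)$. This proves (2.3).

For (2.4), cut an $h$-chain with $\sigma(x_0,x_n)\ge b$ at the first index $i$ with $\sigma(x_0,x_i)\ge a$. Then $\sigma(x_0,x_i)\le a+\kappa h$, so the remaining part has length at least $(b-a)/\kappa-h$. Thus $\psi_h(b)\ge\psi_h(a)+(b-a)/\kappa-h$, and we let $h\downarrow0$.

Finally, take a path $y(t)$ in $S_X$ that starts at $x$ and stops when $\sigma(x,y(t))$ first reaches $a_0$. By (2.3) and the continuity of $\rho$, the set $\psi([0,a_0])$ is an interval. Since $\psi$ is increasing, it is continuous. □

From now on, $\phi$ denotes the inverse of $\psi|_{[0,a_0]}$.

**Lemma 2.2.** *Let $*=2$ and $a_1\in(0,2]$. Suppose that $\rho(x,y)=\|x-y\|$ whenever $\|x-y\|\le a_1$. Then $(C^{(2)\varepsilon})^{(2)\delta}=C^{(2)(\varepsilon+\delta)}$ for every closed cone $C$ whenever $\varepsilon+\delta<a_1$. If $a_1=2$, this holds for all $\varepsilon,\delta>0$.*

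*Proof.* The inclusion $\subset$ follows from the triangle inequality. Let $y\in S_C^{(2)(\varepsilon+\delta)}$ and $\xi>0$. There is a $\xi$-chain of length at most $\varepsilon+\delta+2\xi$ from a point of $S_C$ to $y$. Let $z$ be its last point reached within length $\varepsilon$. Then $z\in S_C^{(2)\varepsilon}$ and $\|z-y\|\le\delta+3\xi$. Since $\xi$ is arbitrary, the reverse inclusion follows. □

## 3. The First Type Enlargement

The link between the symmetry of $d(y,\mathbb Rx)$ and Radon planes used below is known; see [14]. Our task is to extract this symmetry from (1.1) and then to exclude the non-Euclidean Radon planes.

**Theorem 3.1.** *Each of the properties $(P_1)$ and $(R_1)$ holds if and only if $X$ is an inner product space.*

*Proof.* In view of Example 2.1 and Lemma 2.1, we assume $(R_1)$ and show that the norm comes from an inner product.

By (2.2), reversing an $h$-chain with $h<1$ multiplies each step by at most $(1-h)^{-1}$. Hence $\rho$ is symmetric. Since $\psi$ is injective, (2.3) yields $\sigma_1(x,y)=\sigma_1(y,x)$ whenever $\|x-y\|\le a_0$. For such pairs $\sigma_1(x,y)=d(y,\mathbb Rx)$, because $\|y+\lambda x\|\ge1-a_0$ for $\lambda\ge0$.

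Let $E\subset X$ be a two-dimensional subspace with a determinant form $[\cdot,\cdot]$, and let $n(x)$ be the norm of the functional $[x,\cdot]$ on $E$. Then
$$d(y,\mathbb Rx)=|[x,y]|/n(x)\qquad(x,y\in S_E).$$
The symmetry just proved makes $n$ locally constant, hence constant, on $S_E$. We rescale the form so that $n=1$. Then $d(y,\mathbb Rx)=d(x,\mathbb Ry)$ for all $x,y\in S_E$.

In particular, Birkhoff orthogonality, defined by $d(x,\mathbb Ry)=\|x\|$, is symmetric on $X$. By James's theorem [15], a normed space of dimension at least three with this property is an inner product space.

It remains to consider $X=E$. Choose a periodic, positively oriented parametrization $c$ of $S_X$ by twice the swept area. For nearby $x,y\in S_X$, the sector between them contains the triangle with vertices $0,x,y$ and lies in its dilate by $(1-\|x-y\|)^{-1}$. Hence $[c(s),c(s+r)]/r\to1$ uniformly in $s$ as $r\downarrow0$. It follows that $\rho(c(s),c(s+r))=r$ for small $r>0$, and (2.3) gives
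$$[c(s),c(s+r)]=\phi(r).$$
Thus $c(s+r)+c(s-r)$ is parallel to $c(s)$. Taking its determinant with $c(s-r)$, we obtain
$$c(s+r)+c(s-r)=\frac{\phi(2r)}{\phi(r)}\,c(s).$$
Every frequency $\nu$ present in the Fourier series of $c$ therefore satisfies $2\cos\nu r=\phi(2r)/\phi(r)$ for all small $r>0$. Only one value of $|\nu|$ is possible. So $c(s)=u\cos\nu s+v\sin\nu s$ for some $u,v\in X$, and $S_X$ is an ellipse. □

## 4. The Second Type Enlargement

From now on, $*=2$. In a smooth space, $Jv$ denotes the unique norm-one functional with $Jv(v)=\|v\|$, for $v\ne0$. We begin with a planar result.

**Proposition 4.1.** *Let $Z$ be a smooth, strictly convex normed plane, and let $c:\mathbb R\to S_Z$ parametrize $S_Z$ by arc length. Suppose that there are $r_1>0$ and a function $\Phi$ such that $\|c(t)-c(s)\|=\Phi(t-s)$ whenever $0<t-s<r_1$. Then $Z$ is Euclidean.*

*Proof.* We show that $c$ is real analytic, which extends the hypothesis to all arcs.

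Let $2L$ be the length of $S_Z$, and assume $r_1<L$. The tangent vector $w=c'$ is continuous and moves strictly monotonically along $S_Z$, with $w(t+L)=-w(t)$. In particular, $w$ has locally bounded variation and is differentiable almost everywhere.

For linearly independent $a,b\in Z$ and $v\in Z$, write $v=\alpha a+\beta b$. Put $A(v,a,b)=\alpha+\beta$, and let $k$ be the linear functional with $k(a)=k(b)=1$. The quantities $\alpha,\beta,k,A$ are rational functions of $(v,a,b)$. Differentiating $v=\alpha a+\beta b$ and applying $k$, we get
$$dA=k(dv)-\alpha\,k(da)-\beta\,k(db). \tag{4.1}$$

For $0<t-s<r_1$, we use these quantities at $(c(t)-c(s),w(s),w(t))$. There $\alpha,\beta>0$, since $c(t)-c(s)=\int_s^tw$. Put $g=J(c(t)-c(s))$. Differentiating the hypothesis in $t$ and in $s$ gives $g(w(t))=g(w(s))=\Phi'(t-s)$. Hence $\Phi(t-s)=(\alpha+\beta)\Phi'(t-s)$, that is,
$$A(c(t)-c(s),w(s),w(t))=\tau(t-s),\qquad \tau:=\Phi/\Phi'. \tag{4.2}$$
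Given $r\in(0,r_1)$, choose $t$ at which $w$ is differentiable and fix $s=t-r$. Then (4.2) shows that $\tau$ is differentiable at $r$.

Fix $t_0$ and choose $t_0-r_1<s_1<s_2<t_0$. Denote by $\alpha_i,\beta_i,k_i$ the quantities corresponding to $s=s_i$. At $t=t_0$, the functionals $k_1,k_2$ are linearly independent. Otherwise they would coincide, and $w(s_1),w(s_2),w(t_0)$ would be three distinct collinear points of $S_Z$.

By (4.1) and the implicit function theorem, the two equations (4.2) with $s=s_1,s_2$ express $w(t)$, for $t$ near $t_0$, as an analytic function of $c(t)$, $\tau(t-s_1)$ and $\tau(t-s_2)$. Since $t_0$ is arbitrary, $w$ is differentiable everywhere.

Now replace $(s,t)$ by $(s+h,t+h)$ in (4.2) and differentiate at $h=0$. Since $k(w(t)-w(s))=0$, we obtain
$$\beta_i\,k_i(w'(t))=-\alpha_i\,k_i(w'(s_i)),\qquad i=1,2.$$
With $s_1,s_2$ fixed, this linear system gives $c''=R(c,c')$ near $t_0$, where $R$ is real analytic near $(c(t_0),w(t_0))$. Therefore $c$ is real analytic.

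The map $(\lambda,t)\mapsto\lambda c(t)$ is an analytic local diffeomorphism for $\lambda>0$, so the norm is analytic on $Z\setminus\{0\}$. Hence $(s,r)\mapsto\|c(s+r)-c(s)\|$ is analytic on $\mathbb R\times(0,2L)$. It is independent of $s$ for small $r$, and so for all $r$. We still denote it by $\Phi(r)$.

For $0<t-s<L$, the chord $c(t)-c(s)$ is not parallel to $c(t)$. The only unit functionals vanishing at $w(t)$ are $\pm Jc(t)$, so $\Phi'(t-s)\ne0$. Thus $\Phi$ is injective on $[0,L]$. Any two unit vectors are, up to order, $x=c(s)$ and $y=c(s+r)$ with $0\le r\le L$, and then
$$\|x-y\|=\Phi(r),\qquad\|x+y\|=\Phi(L-r).$$
Senechalle's theorem completes the proof. □

In the next two lemmas we assume that
$$(R_2)\text{ holds and }\psi(a)>a\text{ for all }a\in(0,a_0], \tag{4.3}$$
where $a_0=\min\{\eta,1\}/20$. To obtain shortest curves, we pass to the ultrapower $Y$ of $X$ along a free ultrafilter on $\mathbb N$ (see [16]). We use the standard facts that if $Y$ is strictly convex, then $X$ and $Y$ are uniformly convex, and that if $Y$ is smooth, then $X$ and $Y$ are uniformly smooth.

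Let $d_Y$ be the inner metric of $S_Y$. A *geodesic* is a curve $\gamma:[0,T]\to S_Y$ with $0<T<a_0$ and $d_Y(\gamma(s),\gamma(t))=|t-s|$ for all $s,t$.

**Lemma 4.1.** *Assume (4.3).*

*(i) If $x,y\in S_Y$ and $\|x-y\|<a_0$, then $d_Y(x,y)=\psi(\|x-y\|)$, and a shortest curve from $x$ to $y$ exists. In particular, geodesics of every length in $(0,a_0)$ exist, and each geodesic satisfies*
$$\|\gamma(t)-\gamma(s)\|=\phi(|t-s|). \tag{4.4}$$

*(ii) $Y$ is uniformly convex and uniformly smooth.*

*Proof.* (i) Put $a=\|x-y\|>0$, and represent $x,y$ by sequences $(x_k),(y_k)$ in $S_X$ with $\|x_k-y_k\|<a_0$. By (2.3), there is a $1/k$-chain from $x_k$ to $y_k$ of length at most $\psi(\|x_k-y_k\|)+1/k$. For $t\ge0$, let $\gamma_k(t)$ be its last point reached within length $t$. Then
$$\|\gamma_k(t)-\gamma_k(s)\|\le|t-s|+1/k.$$
So the sequences $(\gamma_k(t))_k$ define a $1$-Lipschitz curve in $S_Y$ from $x$ to $y$ on $[0,\psi(a)]$.

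Conversely, take a curve of length $l$ from $x$ to $y$, and let $h>0$ and $0<a'<a$. Representatives of the points of a fine partition give an $h$-chain in $S_X$ of length less than $l+h$ whose endpoints are more than $a'$ apart. Hence $\psi(a')\le l$, and $\psi(a)\le l$ by continuity.

(ii) A segment in $S_Y$ would give $\psi(a)=a$ for some $a>0$. So $Y$ is strictly convex, hence uniformly convex and reflexive. A geodesic is therefore differentiable almost everywhere, with derivative of norm one. By (4.4), $\phi(r)/r\to1$ as $r\downarrow0$.

Let $x,y\in S_Y$ be at a small distance $a>0$, and let $z$ be the midpoint of a geodesic joining them. The vectors $z-x$ and $y-z$ have norms at most $\psi(a)/2=(1+o(1))a/2$, and their sum has norm $a$. Uniform convexity gives $\|2z-x-y\|=o(a)$, so
$$2-\|x+y\|=o(\|x-y\|)\qquad(x,y\in S_Y). \tag{4.5}$$
This is Banaś's form of uniform smoothness [17]. We include the short argument that we need.

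If $Y$ is not smooth, there are $u\in S_Y$ and $v\in Y$ such that $\|u\pm tv\|=1+p_\pm t+o(t)$ as $t\downarrow0$, with $p_++p_->0$. The normalizations $x_t,y_t$ of $u\pm tv$ satisfy
$$\|x_t-y_t\|=O(t),\qquad x_t+y_t=\big(2-(p_++p_-)t\big)u+o(t).$$
This contradicts (4.5). Thus $Y$ is smooth, hence uniformly smooth. □

In particular, $J$ is an odd homeomorphism of $S_Y$ onto $S_{Y^*}$.

**Lemma 4.2.** *Assume (4.3). Then $\phi$ is differentiable on $(0,a_0)$, with $\phi'>0$. Every geodesic $\gamma$ is differentiable on $(0,T)$, with $\|\gamma'\|=1$, and the lines $\ell_t=J\gamma'(t)+\mathbb R\,J\gamma(t)$ in $Y^*$ satisfy*
$$\frac{J(\gamma(t)-\gamma(s))}{\phi'(t-s)}\in\ell_s\cap\ell_t\qquad(0<s<t<T). \tag{4.6}$$
*Moreover, $J\circ\gamma$ takes its values in a two-dimensional subspace of $Y^*$.*

*Proof.* Given $r\in(0,a_0)$, take a geodesic of length $T>r$ and a point $t\in(r,T)$ at which it is differentiable. Formula (4.4), with $s=t-r$ fixed, shows that $\phi$ is differentiable at $r$.

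Now let $\gamma$ be any geodesic and $0<s<t<T$. Put
$$x=\gamma(s),\quad y=\gamma(t),\quad r=t-s,\quad g=J(y-x),\quad H=\ker Jy.$$
For a unit vector $v\in H$, the curve $y_h=(y+hv)/\|y+hv\|$ is $C^1$ and has derivative $v$ at $h=0$. Hence $d_Y(x,y_h)\le r+h+o(h)$ as $h\downarrow0$, and
$$\phi(r)+hg(v)+o(h)=\|y_h-x\|\le\phi(r+h+o(h)).$$
Thus $\|g|_H\|\le\phi'(r)$. Also $g|_H\ne0$, since $g=\pm Jy$ would force $x=\pm y$. So $\phi'(r)>0$.

Consider $v_h=(\gamma(t+h)-y)/h$, for $h$ of either sign. We have $\|v_h\|\le1$. Fréchet differentiability of the norm at $y$ and at $y-x$ gives $Jy(v_h)\to0$ and $g(v_h)\to\phi'(r)$. The vectors $v_h-Jy(v_h)y\in H$ therefore show that $\|g|_H\|=\phi'(r)$. By uniform convexity, they converge to the unit vector of $H$ at which $g|_H$ attains its norm. So $\gamma'(t)$ exists and equals this vector.

The restrictions to $H$ of $g/\phi'(r)$ and of $J\gamma'(t)$ both have norm one and take the value $1$ at $\gamma'(t)$. Since $H$ is smooth, they coincide. This means that $g/\phi'(r)\in\ell_t$. Reversing $\gamma$ gives $g/\phi'(r)\in\ell_s$, which proves (4.6).

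The lines $\ell_t$ have pairwise different directions, because $\gamma(s)\ne\pm\gamma(t)$. A family of distinct, pairwise intersecting lines is either concurrent or coplanar. If these lines were concurrent, (4.6) would make $J(\gamma(t)-\gamma(s))$ independent of $s<t$. Then $\gamma$ would be a segment in $S_Y$, contrary to strict convexity. So the lines are coplanar, and their directions $J\gamma(t)$ lie in a two-dimensional subspace. By continuity, this includes $t=0$ and $t=T$. □

We can now prove the main result.

**Theorem 4.1.** *The following assertions are equivalent:*

*(i) $X$ has property $(P_2)$;*

*(ii) $X$ has property $(R_2)$;*

*(iii) $X$ is either an inner product space or an additive space.*

*Proof.* By Example 2.1 and Lemma 2.1, only (ii)$\Rightarrow$(iii) needs a proof. By (2.4), the function $\psi(a)-a$ is nonnegative and nondecreasing. If it vanishes at some $a_1>0$, then $X$ is additive by (2.3) and Lemma 2.2. So we assume (4.3) and show that every two-dimensional subspace $E\subset Y^*$ is Euclidean.

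The set $\Gamma=\{x\in S_Y\mid Jx\in E\}$ is a simple closed curve, symmetric about the origin. Consider an arc of $\Gamma$ of diameter less than $\phi(a_0)$, with endpoints $x\ne y$. By Lemma 4.1, a geodesic joins $x$ to $y$. Since $Jx$ and $Jy$ span $E$, Lemma 4.2 shows that this geodesic lies in $\Gamma$. It is therefore one of the two arcs of $\Gamma$ between $x$ and $y$. It cannot be the complementary arc, because $\Gamma$ has diameter $2$.

Thus every sufficiently small arc of $\Gamma$ is a geodesic. In particular, $\Gamma$ has finite length $2L$ and an arc length parametrization $\gamma:\mathbb R\to\Gamma$. By symmetry, $\gamma(t+L)=-\gamma(t)$.

For nearby $s,t$, the lines $\ell_s$ and $\ell_t$ meet, so $J\gamma'(t)-J\gamma'(s)\in E$. Hence the coset $J\gamma'(t)+E$ is independent of $t$. Replacing $t$ by $t+L$ changes it into its negative, so this coset is $E$. By (4.6), we conclude that
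$$J\gamma(t),\quad J\gamma'(t),\quad J(\gamma(t)-\gamma(s))\ \in E \tag{4.7}$$
whenever $0<t-s<\phi(a_0)$.

The plane $Z=E^*$ is smooth and strictly convex. Let $q:Y\to Z$ be the evaluation map, $(qv)(f)=f(v)$. Then $\|qv\|=\|v\|$ whenever $Jv\in E$. The vector $c(t)=q\gamma(t)$ is the unique unit vector of $Z$ that norms $J\gamma(t)\in S_E$, so $c$ runs once around $S_Z$ in each period. By (4.7) and (4.4),
$$\|c'(t)\|=1,\qquad \|c(t)-c(s)\|=\phi(t-s)\quad\text{for }0<t-s<\phi(a_0).$$
Proposition 4.1 shows that $Z$, and hence $E$, is Euclidean.

The parallelogram law therefore holds in $Y^*$. So $Y$ is a Hilbert space, and its subspace $X$ is an inner product space. □

The theorem has a consequence that does not mention cones.

**Corollary 4.1.** *Let $d_X$ be the inner metric of $S_X$. Suppose that there are $a\in(0,1]$ and a function $F$ such that $d_X(x,y)=F(\|x-y\|)$ whenever $\|x-y\|\le a$. Then either $X$ is an inner product space or $F(t)=t$ for all small $t$.*

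*Proof.* Cut an almost shortest curve at the first point with a prescribed norm distance from its starting point. This gives $F(t')-F(t)\ge t'-t$ for $0\le t<t'\le a$, and $d_X(x,y)\ge F(a)$ when $\|x-y\|\ge a$. As in Proposition 2.1, $F$ is continuous.

So, for $\varepsilon<a$, the set $S_C^{(2)\varepsilon}$ is the closed $d_X$-neighborhood of $S_C$ of radius $F(\varepsilon)$. Since $d_X$ is a length metric, $(P_2)$ holds with $F(\theta)=F(\varepsilon)+F(\delta)$.

If $X$ is not an inner product space, Theorem 4.1 gives $F(\varepsilon+\delta)=F(\varepsilon)+F(\delta)$ for small $\varepsilon,\delta$. Hence $F(t)=\lambda t$ near $0$. Rectifiable curves have the same length for $d_X$ and for the norm, so $\lambda=1$. □

## 5. Additive Spaces

We start with an example that reflects the classical flatness of the sphere of $L^1$ (see [8, 9]).

**Example 5.1.** Let $V\ne\{0\}$ be a Banach space, and let $X=L^1([0,1];V)$. Take $x,y\in S_X$. By Lyapunov's convexity theorem [18, Chapter IX], there is a measurable set $M$ carrying exactly half of the integral of each of the functions $\|x(\cdot)\|$, $\|y(\cdot)\|$ and $\|x(\cdot)-y(\cdot)\|$. Then $z=x\mathbf 1_M+y\mathbf 1_{[0,1]\setminus M}$ satisfies
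$$\|z\|=1,\qquad\|z-x\|=\|z-y\|=\tfrac12\|x-y\|.$$
Repeated halving gives $\rho(x,y)=\|x-y\|$. By Lemma 2.2, the additive law holds for all parameters. In particular, every Banach space embeds isometrically into an additive one.

Under the Radon–Nikodým property (RNP), very few additive spaces remain. We use the following facts from [18, Chapters I, III and VII].

- Reflexive spaces have the RNP, and a space with the RNP contains no copy of $c_0$.
- The closed unit ball of a space with the RNP is the closed convex hull of its strongly exposed points (Phelps).
- In a Banach space containing no copy of $c_0$, a series $\sum v_i$ converges if $\sum|f(v_i)|<\infty$ for every continuous linear functional $f$ (Bessaga–Pełczyński).

We also use the classical link between chords and segment summands of a convex body (compare [19, Section 3.2]), and we prove what we need of it.

**Theorem 5.1.** *A Banach space $X$ with the RNP is additive if and only if $\dim X=2$ and $D_X$ is a polygon each of whose sides is parallel to a line through two opposite vertices.*

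*Proof.* Suppose that $X$ is additive, with constant $\eta$, and let $v$ be a strongly exposed point of $D_X$. Applying the exposing functional, we see that
$$\limsup_n\|v\pm h_n\|\le1\text{ for both signs}\quad\Longrightarrow\quad h_n\to0. \tag{5.1}$$

Take a line parallel to $v$ that meets $B_X$. It meets $S_X$ at two points $u\pm rv$, where $r>0$ and $\|u\|<1$. Suppose that $r<\eta$. Additivity for the ray through $u-rv$, with $\varepsilon=\delta=r$, gives $z_n\in S_X$ such that
$$\|z_n-u+rv\|\le r,\qquad\limsup_n\|z_n-u-rv\|\le r.$$
By (5.1), $z_n\to u$, which is impossible. Hence $r\ge\eta$.

Put $I=[-\eta v,\eta v]$ and $K=\{z\mid z+I\subset D_X\}$. We have shown that $B_X\subset K+I\subset D_X$. Passing to support functions, we find that
$$f\mapsto\|f\|-\eta|f(v)|=\sup_{z\in K}f(z)\quad\text{is convex on }X^*. \tag{5.2}$$

Let $v_1,\dots,v_m$ be pairwise nonparallel strongly exposed points. Set $H_i=\{f\in X^*\mid f(v_i)=0\}$ and
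$$G(f)=\|f\|-\eta\sum_{i=1}^m|f(v_i)|.$$
Consider a segment in $X^*$ that avoids all the sets $H_i\cap H_j$, $i\ne j$. Near each of its points, all terms of the sum except at most one are affine. By (5.2), $G$ is locally convex, hence convex, on this segment. The pairs of endpoints of such segments are dense in $X^*\times X^*$, so $G$ is convex.

Since $G$ is even and $G(0)=0$, we get $G\ge0$. Thus
$$\sum_{i=1}^m|f(v_i)|\le\|f\|/\eta\qquad(f\in X^*).$$
If there were infinitely many strongly exposed points, the Bessaga–Pełczyński theorem would produce a convergent series of unit vectors. So there are only finitely many. By Phelps's theorem, $X$ is finite dimensional and $D_X$ is a polytope.

Now let $\pm v_1,\dots,\pm v_m$ be all the vertices of $D_X$. Call the components of $X^*\setminus\bigcup_iH_i$ *chambers*. The dual norm is linear on the interior of each of the $2m$ normal cones at the vertices. On such an interior, each convex summand in
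$$\|f\|=G(f)+\eta\sum_i|f(v_i)|$$
must be affine. So each of these interiors misses every $H_i$ and lies in a chamber. Their union is dense, and therefore there are at most $2m$ chambers.

Suppose that $\dim X\ge3$. Three linearly independent vertices give hyperplanes with eight chambers. Each further hyperplane splits at least one pair of opposite chambers. Hence there are at least $8+2(m-3)=2m+2$ chambers, a contradiction.

So $\dim X=2$. The $2m$ rays forming the lines $H_i$ lie among the $2m$ outer normal rays to the sides of $D_X$, so the two families coincide. Thus every side is parallel to some $v_i$.

Conversely, let $D_X$ be a polygon as in the statement, with $2m$ vertices, and orient its boundary. The $2m$ unit direction vectors of its sides are distinct vertices, so they list all the vertices in cyclic order. The directions of two consecutive sides are therefore consecutive vertices, and the norm is linear on the convex cone that they span.

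Consequently, if $x,y$ lie on the same side or on adjacent sides, the boundary path between them along these sides has length $\|x-y\|$. This covers all sufficiently close pairs, and Lemma 2.2 applies. □

Theorems 4.1 and 5.1 give the following characterization.

**Corollary 5.1.** *A Banach space of dimension at least three with the RNP has property $(P_2)$ if and only if it is a Hilbert space.*

**Example 5.2.** For even $n\ge4$, the plane whose unit ball is a regular $n$-gon has $(P_2)$ exactly when $n\equiv2\pmod4$. Indeed, its vertices have arguments $2k\pi/n$, while its sides have directions $\pi/2+(2k+1)\pi/n$. For $1\le p<\infty$, the space $L^p[0,1]$ has $(P_2)$ exactly when $p\in\{1,2\}$. The space $\ell^p$, which has the RNP, has $(P_2)$ only when $p=2$.

Finally, the polygons disappear if the law is required for all parameters.

**Theorem 5.2.** *Let $X$ be a Banach space. Suppose that for all $\varepsilon,\delta>0$ there is $\theta>0$ such that $(C^{(2)\varepsilon})^{(2)\delta}=C^{(2)\theta}$ for every ray $C$. Then either $X$ is a Hilbert space, or $X$ fails the RNP and*
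$$\big(C^{(2)\varepsilon}\big)^{(2)\delta}=C^{(2)(\varepsilon+\delta)}$$
*for all closed cones $C$ and all $\varepsilon,\delta>0$.*

*Proof.* Suppose that $X$ is not a Hilbert space. Then it is additive, by Theorem 4.1. Proposition 2.1 applies with $a_0=2$, so $\rho$ takes the same value on all pairs at norm distance $2$.

This fails for the polygons of Theorem 5.1, on which $\rho$ is the arc length distance. Indeed, if $x\ne x'$ lie on one side, then $\|x+x'\|=2$, whereas $\rho(x,-x')<\rho(x,-x)$. Hence $X$ fails the RNP and is not reflexive.

By the theorem of Schäffer and Sundaresan [10], the unit sphere of a nonreflexive Banach space contains curves with antipodal endpoints and lengths arbitrarily close to $2$. Thus $\psi(2)\le2$, and (2.4) forces $\psi(a)=a$ on $[0,2]$. The conclusion follows from (2.3) and Lemma 2.2. □
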